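# Smoothed complexity lower bounds in optimization with Lipschitz continuous gradients

Claude

*Autonomous unpublished manuscript*

**Abstract.** Steepest descent finds a point with gradient norm at most $\varepsilon$ in $O(K)$ steps, where $K=L\Delta/\varepsilon^2$, $L$ is the Lipschitz constant of the gradient, and $\Delta$ bounds the possible decrease of the objective. We show that this worst case cannot be removed by perturbing the objective, as long as no bound on its third derivatives is imposed.

For every $\sigma<1$ we construct a random smooth function of $O(\ln^7K)$ variables with the following property. After the addition of any independent perturbation of relative size at most $\sigma$, measured by its initial gradient and the Lipschitz constant of its gradient, every randomized method needs $K^{1-o(1)}$ evaluations. This holds even if the method knows the perturbation. For $\sigma=1/\ln K$ we obtain the optimal bound $\Omega(K)$. The threshold $1$ is sharp, since for $\sigma>1$ a quadratic perturbation reduces the complexity to $O(\ln K)$.

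The lower bounds extend to the reduced gradient on sufficiently large boxes. Some growth of the dimension with $K$ is shown to be necessary.

**Contents**

1. Introduction
2. Perturbed optimization problems
3. A chain with few live variables
4. Oscillating coordinates
5. Stationary points of the perturbed function
6. Search paths
7. Complexity – unconstrained case
8. Complexity – bound constrained case

## 1 Introduction

We study the number of evaluations needed to find an approximately stationary point of the problem

$$\begin{array}{ll}\min & F(x):=f(x)+p(x)\\ \text{s.t.} & x\in\mathbb R^n,\quad \underline x\le x\le\overline x.\end{array}\tag{1}$$

Here $f$ has a Lipschitz continuous gradient, $p$ is a perturbation chosen independently of $f$, and the bounds may be infinite.

Neumaier & Azmi [12] divide a typical run of a line search method into three phases: descent into a valley, motion along the valley, and local convergence. They prove linear convergence at strong local minimizers and finite identification of the strongly active bounds. They also appeal to generic perturbations to explain why the limit is usually a local minimizer. Indeed, if $f$ is smooth, Sard's theorem shows that for almost every linear $p$ all unconstrained local minimizers of $F$ are strong.

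This leaves open how long the second phase lasts for a generic problem. Steepest descent with the efficient line search of [12, Theorem 3.1] reaches gradient norm $\varepsilon$ in $O(K)$ iterations, where $K=L\Delta/\varepsilon^2$. One might hope that only exceptional problems need that many, and that after a random perturbation a bound polynomial in $n$ and $\ln K$ holds. This would be a smoothed complexity bound in the sense of Spielman & Teng [15]. Cortild & Cartis [5] recently obtained bounds logarithmic in $1/\varepsilon$ under random quadratic perturbations. They treat convex objectives, and nonconvex ones with additional structure such as radial monotonicity.

The known lower bounds do not decide the general case; see Cartis et al. [4] for background. Carmon et al. [3] prove that all randomized methods need $\Omega(K)$ evaluations. Their dimension is a power of $K$, so their result is compatible with a bound polynomial in $n$ and $\ln K$. The same applies to the constrained bounds of Hamaguchi et al. [7]. Work in low dimension, by Vavasis [16], Bubeck & Mikulincer [2], Hollender & Zampetakis [9], and in [6], concerns the unperturbed worst case. Hardness that survives perturbation is known in other areas, for Nash equilibria (Boodaghians et al. [1]) and for a particular local search method for the maximum cut problem (Michel & Scott [10]).

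We show that the hope fails for all methods and for all distributions of sufficiently small additive perturbations. Let $\sigma$ be the size of $p$ relative to the class of $f$, as defined in Section 2. In a dimension polylogarithmic in $K$, the following holds (Theorem 7.1 and Proposition 2.1).

- For $\sigma\le1/\ln K$, every method needs $\Omega(K)$ evaluations. Thus steepest descent remains optimal up to a constant factor.
- For every fixed $\sigma<1$, every method needs $K^{1-o(1)}$ evaluations.
- For every fixed $\sigma>1$, there is a perturbation after which $O(\ln K)$ evaluations suffice.

The lower bounds hold even if a whole line search counts as one evaluation. Until the stated number of evaluations has been made, the method stays at a distance of order $\sqrt{\Delta/L}$ from all stationary points. It is therefore the second phase that is long.

The proof uses the robust zero-chains of Carmon et al. [3], which force a method to discover hidden coordinates one at a time. We also use their device of giving all partial derivatives the same sign, and their way of hiding the chain from a randomized method. There are two new ingredients.

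The first (Section 3) is a very long chain whose derivatives, at any given point, involve only polylogarithmically many variables. Each variable is subject only to forces comparable with its own range. The chain reuses storage recursively, in the spirit of Savitch [14].

The second (Sections 4 and 5) replaces the random linear coordinates of [3] by rapidly oscillating ones, similar in form to the random features of Rahimi & Recht [13]. Their distribution is translation invariant. Wherever the perturbation moves the iterates, they find themselves at the beginning of the chain.

Section 6 bounds what a method can learn, Section 7 proves the main theorem, and Section 8 treats bound constraints and small dimensions.

## 2 Perturbed optimization problems

Vector norms are Euclidean, and matrix norms are spectral. We fix $L,\Delta,\varepsilon>0$ and put

$$K:=L\Delta/\varepsilon^2,\qquad D:=\sqrt{\Delta/L}.$$

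The class $\mathcal F(L,\Delta)$ consists of the functions $f:\mathbb R^n\to\mathbb R$ with $L$-Lipschitz gradient and $f(0)-\inf f\le\Delta$. They satisfy $\|\nabla f(0)\|\le\sqrt{2L\Delta}$.

A continuously differentiable function $p:\mathbb R^n\to\mathbb R$ is a **perturbation of size at most $\sigma$** if

$$\|\nabla p(x)-\nabla p(y)\|\le\sigma L\|x-y\|\quad\text{for all }x,y,\qquad\|\nabla p(0)\|\le\sigma\sqrt{L\Delta}.\tag{2}$$

Suitably scaled Gaussian linear terms, and the Wishart quadratic terms of [5], satisfy (2) with high probability. But $p$ may also be irregular on every length scale. Until Section 8 there are no bounds, and $x$ is called **$\varepsilon$-stationary** if $\|\nabla F(x)\|\le\varepsilon$.

A **method** is given $n,L,\Delta,\varepsilon$ and a complete description of $p$. It learns about $f$ by **queries**. A query is a search path, that is, a curve of length at most $K^{\ln K}D$, possibly a single point. The answer consists of the values and all derivatives of $f$ at all points of the path. Thus one query suffices for an exact line search along a straight, bent or curved path of this length.

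Each query may depend measurably on the earlier answers and on a random seed. Computation is free, and the final output counts as a query.

For comparison we record two standard upper bounds.

**2.1 Proposition.** *(i) If $F\in\mathcal F(2L,C\Delta)$, steepest descent started at $0$ reaches an $\varepsilon$-stationary point in at most $4CK$ steps.*

*(ii) Let $\sigma>1$ be fixed. The perturbation $p(x)=\frac12\sigma L\|x\|^2$ has size at most $\sigma$, and for every $f\in\mathcal F(L,\Delta)$, steepest descent reaches an $\varepsilon$-stationary point of $f+p$ in $O(\ln K)$ steps as $K\to\infty$.*

*Proof.* (i) With step size $1/(2L)$, each step from a point that is not $\varepsilon$-stationary gains more than $\varepsilon^2/(4L)$.

(ii) The function $F$ lies in $\mathcal F((\sigma+1)L,\Delta)$ and is strongly convex with modulus $(\sigma-1)L$. With step size $1/((\sigma+1)L)$, each step multiplies $F-\inf F$ by at most $2/(\sigma+1)$. Finally, $\|\nabla F\|^2\le2(\sigma+1)L(F-\inf F)$. □

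## 3 A chain with few live variables

In Sections 3–6 we work in normalized units. The scaling to given $L$ and $\Delta$ is done in Section 7.

**Parameters.** Let $B\ge2$ and $J\ge1$ be integers, let $0<\zeta\le\delta\le\frac18$, and let $\mu_j\in\,]0,1]$ and $r_j>0$ be given for $j=0,1,2,\dots$. We put

$$\overline R:=\frac{25}{\delta},\qquad\eta_j:=\frac{2\mu_j}{1-4\delta}\le4,\qquad e_j:=\eta_jr_j^2,\qquad b_j:=4\zeta e_j,$$

$$E_0:=4b_0,\qquad E_{j+1}:=B(E_j+\overline Re_j)+4b_{j+1}.\tag{3}$$

We assume that for some $\tau\in\,]0,1]$ and all $j\ge0$,

$$r_0=1,\qquad r_{j+1}^2\ge Br_j^2,\qquad E_j\le\tau r_j^2,\qquad b_{j+1}\le\tau r_j^2.\tag{4}$$

**Univariate functions.** We fix once and for all three monotone $C^\infty$ functions:

- $U:\mathbb R\to[0,1]$, with $U=1$ on $]-\infty,2]$ and $U=0$ on $[3,\infty[$;
- $V:\mathbb R\to[0,1]$, with $V=0$ on $]-\infty,3]$ and $V=1$ on $[4,\infty[$;
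- $T:\mathbb R\to[0,4]$, with $T'\ge1$ on $[-1,2]$ and $T'=0$ outside $[-2,3]$.

We also need a $C^\infty$ function $R$ that vanishes on $]-\infty,\zeta]$ and satisfies

$$0\le R\le\overline R,\qquad0\le R'\le5,\qquad-\delta\le R''\le1,\qquad R'(t)\ge t-2\zeta\ \text{ for }t\le4.\tag{5}$$

To construct $R'$, take the tent function that rises from $0$ at $t=3\zeta/2$ with slope $1$ to height $5$ and then falls to $0$ with slope $-\delta$. Convolve it with a smooth probability density supported in $[-\zeta/2,\zeta/2]$.

**The tree.** Consider the complete ordered $B$-ary tree whose leaves have height $0$ and whose root $o$ has height $J$. The children of $\alpha$ are $\alpha1,\dots,\alpha B$, from eldest to youngest. In formulas involving a node $\alpha$, the letter $j$ denotes its height. The number $N$ of nodes satisfies $B^J\le N\le2B^J$.

We number the nodes as $\alpha_1,\dots,\alpha_N$ in postorder: first the subtrees of the children, from eldest to youngest, and then the node itself. Thus $\alpha_N=o$.

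Each node carries a real variable $t_\alpha$. We define

$$W_\alpha:=\prod_{\beta\text{ elder sibling of }\alpha}V(t_\beta),\qquad G_\alpha:=U(t_\alpha)W_\alpha,\qquad w_\alpha:=\prod_{\beta\text{ proper ancestor of }\alpha}G_\beta,$$

and call $G_\alpha$ the **gate** of $\alpha$. Let $X_\alpha:=1$ for a leaf and $X_\alpha:=V(t_{\alpha B})$ otherwise. With $A_j:=E_j(1-U)+e_jR$, the **chain function** is

$$P(t):=\sum_\alpha w_\alpha\Big(A_j(t_\alpha)+b_jG_\alpha X_\alpha T(t_\alpha)\Big).\tag{6}$$

It will be subtracted from a quadratic, so that descent increases $P$.

The variable $t_\alpha$ records whether the subtree of $\alpha$ has been worked off. When the youngest child is finished, the term with $T$ gives $t_\alpha$ a small push, and the term with $R$ carries it beyond $4$. On the way, the contribution of the subtree is replaced by the constant $E_j$. The storage used for the subtree then becomes available to the next sibling.

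We shall also use the recursive form of (6),

$$P=A_J(t_o)+G_oQ_o,\qquad Q_\alpha:=b_jX_\alpha T(t_\alpha)+\sum_{\beta\text{ child of }\alpha}\Big(A_{j-1}(t_\beta)+G_\beta Q_\beta\Big).\tag{7}$$

Since $G_\beta\le U(t_\beta)$, induction with (3) gives

$$0\le Q_\alpha\le E_j,\qquad0\le P\le E_J+\overline Re_J\le5\overline Rr_J^2.\tag{8}$$

**3.1 Proposition.** *Let $1\le k\le N$. On the set where $t_{\alpha_i}<\zeta$ for all $i\ge k$, the function $P$ does not depend on the variables $t_{\alpha_i}$ with $i>k$.*

*Proof.* Let $\alpha=\alpha_i$ with $i>k$. On this set $U(t_\alpha)=1$ and $V(t_\alpha)=R(t_\alpha)=0$. Hence $t_\alpha$ can enter (6) only through $T(t_\alpha)$, whose coefficient is $b_jw_\alpha G_\alpha X_\alpha$. We show that this coefficient contains the factor $V(t_{\alpha_{i-1}})$, which vanishes on the set.

If $\alpha$ is not a leaf, then $\alpha_{i-1}=\alpha B$ and the factor is $X_\alpha$. If $\alpha$ is a leaf, let $\beta$ be the lowest node on the path from $\alpha$ to the root that has an elder sibling. It exists since $i>1$. Then $\alpha_{i-1}$ is the next elder sibling of $\beta$. The factor occurs in $G_\beta$, and hence in $w_\alpha G_\alpha$. □

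At a given point $t$, a node $\alpha$ is **open** if $t_\alpha<3$ and $t_\beta>3$ for all its elder siblings $\beta$. It is **live** if all its proper ancestors are open. Among siblings, at most one is open. Therefore

$$\text{the live nodes of any one height are siblings.}\tag{9}$$

If $\alpha$ is not open, $G_\alpha$ vanishes at $t$ together with all its derivatives. If $\alpha$ is not live, the same holds for $w_\alpha$. The terms of (6) that remain contain only variables of live nodes. Hence every derivative of $P$ at $t$ that involves a node that is not live is zero.

We write $\partial_\alpha:=\partial/\partial t_\alpha$. Differentiation of (7) gives

$$\partial_\alpha P=w_\alpha\Big(e_jR'(t_\alpha)+b_jG_\alpha X_\alpha T'(t_\alpha)-U'(t_\alpha)(E_j-W_\alpha Q_\alpha)+\sum_\beta(\partial_\alpha G_\beta)Q_\beta+Y_\alpha\Big).\tag{10}$$

Here $\beta$ runs over the younger siblings of $\alpha$. The term $Y_\alpha$ equals $b_{j+1}V'(t_\alpha)T(t_\gamma)$ if $\alpha$ is the youngest child of $\gamma$, and is zero otherwise. By (8), all terms in (10) are nonnegative.

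**3.2 Proposition.** *If $t_o\le4$, there is a live node $\alpha$ with*

$$\partial_\alpha P(t)>(1-2\zeta)e_j(t_\alpha+\zeta).\tag{11}$$

*Proof.* Among the nodes with $t_\alpha\le4$ and $w_\alpha=W_\alpha=1$, which include the root, choose one of least height. It is live since $w_\alpha\ne0$.

If $t_\alpha<-\zeta$, the right side of (11) is negative, so (11) holds.

If $2\le t_\alpha\le4$, then (5) and (10) give $\partial_\alpha P\ge e_j(t_\alpha-2\zeta)$. This implies (11) because $2\zeta t_\alpha>3\zeta$.

Finally, let $-\zeta\le t_\alpha<2$. Then $G_\alpha=1$, so $w_\beta=1$ for all children $\beta$ of $\alpha$. If some child had $t_\beta\le4$, the eldest such child would contradict the choice of $\alpha$. Hence $X_\alpha=1$, and

$$\partial_\alpha P\ge e_j(t_\alpha-2\zeta)+b_j=e_j(t_\alpha+2\zeta).$$

This again implies (11). □

We now give the variables their proper scales by putting

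$$h(z):=P(t),\qquad z_\alpha=r_jt_\alpha.$$

**3.3 Proposition.** *There is an absolute constant $C_1\ge1$ such that, with $\overline\eta:=\max_{j\le J}\eta_j$,*

$$0\le\frac{\partial h}{\partial z_\alpha}\le C_1r_j,\qquad-(4\delta+C_1\sqrt\tau)I\preceq\nabla^2h\preceq(\overline\eta+C_1\sqrt\tau)I.\tag{12}$$

*Proof.* All constants in this proof are absolute. The sum in (10) has at most one nonzero term, and $b_j\le E_j$. Hence $0\le\partial_\alpha P=O(e_j+E_j+b_{j+1})=O(r_j^2)$, which gives the first assertion.

Next we show that the gradient and the Hessian of a gate with respect to $t$ have norm $O(1)$, whatever the value of $B$. A gate is a product $\prod_iy_i$ of factors $U$ or $V$ in distinct variables. Since $1-y_i$ is nonnegative and has a bounded second derivative, $(y_i')^2\le c(1-y_i)$ for some constant $c$. Thus the squared norm of the gradient, and the sum of squares of the off-diagonal Hessian entries, are at most

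$$c\sum_i(1-y_i)\prod_{l\ne i}y_l\le c\qquad\text{and}\qquad2c^2\sum_{i<k}(1-y_i)(1-y_k)\prod_{l\ne i,k}y_l\le2c^2,$$

respectively. Indeed, for independent events with probabilities $y_i$, the two sums are the probabilities that exactly one, or exactly two, of them fail. The diagonal of the Hessian is bounded as well.

Now fix $z$ and a unit vector $\xi$ supported on the live nodes. Dots denote derivatives with respect to $z$ in the direction $\xi$. Let $\nu_j$ be the norm of the part of $\xi$ at height $j$, and put

$$u_j:=r_j\sum_{l\ge j}\frac{\nu_l}{r_l}\le\sum_{l\ge j}2^{-(l-j)/2}\nu_l.$$

Then $\sum\nu_j^2=1$, and Young's convolution inequality gives $\sum u_j^2\le12$.

Consider a height $j$ that has live nodes. By (9), these have a common weight $\omega_j=w_\alpha$, which is a product of one gate from each greater height. Hence

$$0\le\omega_j\le1,\qquad\dot\omega_j=O(u_{j+1}/r_{j+1}),\qquad\ddot\omega_j=O(u_{j+1}^2/r_{j+1}^2).$$

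Let $H_j$ be the sum of $A_j(t_\alpha)$ over these nodes. By (3) and (4), we have $B(E_j+\overline Re_j)\le\tau r_{j+1}^2$ and $E_j+e_j\le5r_j^2$. Therefore

$$0\le H_j\le\tau r_{j+1}^2,\qquad\dot H_j=O\big(\sqrt B(E_j+e_j)\nu_j/r_j\big)=O(\sqrt\tau\,r_{j+1}\nu_j),$$

$$\ddot H_j=\eta_j\sum_\alpha R''(t_\alpha)\xi_\alpha^2+O(\tau\nu_j^2).$$

So the second derivative of $\omega_jH_j$ is

$$\omega_j\eta_j\sum_\alpha R''(t_\alpha)\xi_\alpha^2+O\big(\tau u_{j+1}^2+\sqrt\tau\,u_{j+1}\nu_j+\tau\nu_j^2\big).$$

Of the terms $b_jw_\alpha G_\alpha X_\alpha T(t_\alpha)$ at height $j$, only that of a live open node can contribute, and there is at most one such node. This term involves only heights at least $i:=\max(j-1,0)$. Its second derivative is $O(b_ju_i^2/r_i^2)=O(\tau u_i^2)$.

Summing over $j$, the error terms add up to $O(\sqrt\tau)$. By (5), the terms containing $R''$ add up to a number in $[-4\delta,\overline\eta]$. □

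## 4 Oscillating coordinates

Let $\Lambda\ge1$, and let $\kappa>0$ satisfy

$$(1+3\delta)\kappa\le\mu_j\quad\text{for all }j.\tag{13}$$

The number $\kappa$ will bound the Lipschitz constant of the gradient of the perturbation.

By smoothing a triangular wave we obtain a $1$-periodic $C^\infty$ function $\varphi$, depending only on $\delta$, with

$$|\varphi|\le1,\qquad|\varphi'|\le1,\qquad\int_0^1\varphi=0,\qquad\int_0^1(\varphi')^2\ge1-\frac\delta2.$$

We put $\overline\varphi:=\max(1,\max|\varphi''|)$ and

$$m:=BJ+1,\qquad d:=\Big\lceil\Big(\frac{C_1\overline\varphi\Lambda}{\delta^3\kappa\zeta}\Big)^2\Big\rceil,\tag{14}$$

and assume $n\ge md$.

We select $m$ disjoint **blocks** of $d$ coordinates each. One block belongs to the root. Each of the others belongs to a height $j<J$ and a position $1,\dots,B$ among siblings. Let $I_\alpha$ be the block assigned in this way to $\alpha$. Many nodes share a block, but by (9), *nodes that are live at the same point have different blocks*.

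Let the **phases** $\theta_{\alpha i}$, for all nodes $\alpha$ and $i\in I_\alpha$, be independent and uniform in $[0,1]$. We define the **oscillating coordinates**

$$\Phi_\alpha(x):=\frac{\lambda_j}{\sqrt d}\sum_{i\in I_\alpha}\varphi\Big(\frac{x_i}{\lambda_j}+\theta_{\alpha i}\Big),\qquad\lambda_j:=\frac{\zeta r_j}\Lambda.$$

For all $x$ and all phases,

$$\|\nabla\Phi_\alpha(x)\|\le1,\qquad\|\nabla^2\Phi_\alpha(x)\|\le\frac{\overline\varphi}{\lambda_j\sqrt d}\le\frac{\delta^3\kappa}{C_1r_j}.\tag{15}$$

We call $x$ **typical** for $\alpha$ if

$$|\Phi_\alpha(x)|\le\tfrac12\zeta r_j,\qquad\|\nabla\Phi_\alpha(x)\|^2\ge1-\delta.$$

**4.1 Proposition.** *A random point that is independent of the phases of $\alpha$ is typical for $\alpha$ with probability at least $1-3e^{-\Lambda^2/8}$.*

*Proof.* Condition on the point. By Hoeffding's inequality [8], a sum of $d$ independent variables with values in an interval of length $l$ deviates from its mean by $s$ or more, in a given direction, with probability at most $\exp(-2s^2/(dl^2))$. So the first condition fails with probability at most $2e^{-\Lambda^2/8}$. The second fails with probability at most $e^{-d\delta^2/2}\le e^{-\Lambda^2/8}$. □

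Let $M$ be the diagonal matrix with entries $\mu_j$ on the blocks of height $j$, and $\mu_J$ on the coordinates outside all blocks. The normalized objective is

$$\tilde f(x):=\tfrac12x^TMx-h(\Phi(x)),\qquad\Phi:=(\Phi_\alpha)_\alpha.\tag{16}$$

**4.2 Proposition.** *The function $\tilde f$ is $C^\infty$ and satisfies $\tilde f(0)-\inf\tilde f\le5\overline Rr_J^2$ and*

$$M-(\overline\eta+\delta+C_1\sqrt\tau)I\preceq\nabla^2\tilde f\preceq M+(5\delta+C_1\sqrt\tau)I.\tag{17}$$

*Proof.* The bound on the decrease follows from (8). The Hessian of $h\circ\Phi$ is

$$(\Phi')^T(\nabla^2h)\Phi'+\sum_\alpha\frac{\partial h}{\partial z_\alpha}\nabla^2\Phi_\alpha,$$

and only live nodes contribute. Their blocks are disjoint. By (15), the corresponding rows of $\Phi'$ form a matrix of norm at most $1$. By (12) and (15), the sum has norm at most $\delta^3\kappa\le\delta$. Now (17) follows from (12). □

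## 5 Stationary points of the perturbed function

A perturbation can move the minimizer of the quadratic term in (16) by many wavelengths. It can also couple the blocks, so that a step at a coarse scale scrambles the coordinates at all fine scales. The next result shows that it still creates no stationary point before the end of the chain.

**5.1 Theorem.** *Let $\tilde p$ be a fixed function with $\kappa$-Lipschitz gradient, and suppose that*

$$0<\varepsilon_0\le\tfrac14\delta\zeta\mu_jr_j\quad\text{for all }j.\tag{18}$$

*Then, except with probability at most*

$$3N\big(N(1+C_1mr_J/\varepsilon_0)\big)^me^{-\Lambda^2/8},\tag{19}$$

*every $x\in\mathbb R^n$ with $\|\nabla(\tilde f+\tilde p)(x)\|\le\varepsilon_0$ satisfies $\Phi_o(x)>4r_J$.*

*Proof.* We call a vector $a=(a_\alpha)_\alpha$ **sparse** if $0\le a_\alpha\le C_1r_j$ for all $\alpha$ and its nonzero entries belong to nodes with different blocks. For sparse $a$, put

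$$q_a(x):=\tfrac12x^TMx+\tilde p(x)-\sum_\alpha a_\alpha\Phi_\alpha(x).$$

*Step 1 (convexity).* By (15), the gradient of $q_a(x)-\frac12x^TMx$ has Lipschitz constant at most $(1+\delta)\kappa$. By (13), this is at most $(1-\delta)\mu_j$ for every $j$. Hence $q_a$ is strongly convex and has a unique minimizer $x(a)$.

For two points with difference $s$, let $y$ be the corresponding difference of the gradients of $q_a$. Then

$$\delta\|Ms\|\le\|y\|,\qquad y^Ts\ge\tfrac12y^TM^{-1}y.\tag{20}$$

The first inequality follows from $\|y-Ms\|\le(1-\delta)\|Ms\|$. For the second, note that both $q_a(x)$ and $x^TMx-q_a(x)$ are convex. In the variable $(2M)^{1/2}x$, the function $q_a$ is therefore convex with $1$-Lipschitz gradient. Such functions satisfy $y^Ts\ge\|y\|^2$ (Nesterov [11, Theorem 2.1.5]). Transforming back gives (20).

*Step 2 (a finite family of minimizers).* A **grid vector** is a sparse vector whose entries are integral multiples of $\varepsilon_0/m$. By choosing a node and a value for each block, we see that there are at most $(N(1+C_1mr_J/\varepsilon_0))^m$ grid vectors.

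If $a$ is a grid vector with $a_\alpha=0$, then $x(a)$ is independent of the phases of $\alpha$. By Proposition 4.1, except with probability (19),

$$x(a)\text{ is typical for }\alpha\text{ whenever }a\text{ is a grid vector with }a_\alpha=0.\tag{21}$$

We assume (21) for the rest of the proof.

*Step 3 (the response of one coordinate).* Let $\|\nabla(\tilde f+\tilde p)(x)\|\le\varepsilon_0$, and put

$$a:=\nabla h(\Phi(x)),\qquad t_\alpha:=\Phi_\alpha(x)/r_j.$$

The vector $a$ is sparse, and $\nabla q_a(x)=\nabla(\tilde f+\tilde p)(x)$.

Fix a live node $\alpha$ and write $I:=I_\alpha$. Obtain $a^*$ from $a$ by rounding all entries except $a_\alpha$ down to multiples of $\varepsilon_0/m$. Obtain the grid vector $a^0$ from $a^*$ by replacing $a_\alpha$ with $0$. Put $x^*:=x(a^*)$ and $x^0:=x(a^0)$.

Rounding changes the gradient by at most $\varepsilon_0$, so $\|\nabla q_{a^*}(x)\|\le2\varepsilon_0$. By (20) and (18),

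$$|\Phi_\alpha(x)-\Phi_\alpha(x^*)|\le\|(x-x^*)_I\|\le\frac{2\varepsilon_0}{\delta\mu_j}\le\tfrac12\zeta r_j.\tag{22}$$

Now let $s:=x^*-x^0$ and $v:=\nabla\Phi_\alpha(x^0)$. The vector $v$ is supported on $I$, and $1-\delta\le\|v\|^2\le1$ by (15) and (21). We have

$$\nabla q_{a^*}(x^*)-\nabla q_{a^*}(x^0)=a_\alpha v.$$

So (20) gives

$$v^Ts\ge\frac{(1-\delta)a_\alpha}{2\mu_j},\qquad\|s_I\|\le\frac{a_\alpha}{\delta\mu_j}.$$

This also holds for $a_\alpha=0$, since then $s=0$. By (15), $a_\alpha\le C_1r_j$ and $\kappa\le\mu_j$, the Taylor remainder satisfies

$$|\Phi_\alpha(x^*)-\Phi_\alpha(x^0)-v^Ts|\le\frac{\delta^3\kappa}{2C_1r_j}\cdot\frac{a_\alpha^2}{\delta^2\mu_j^2}\le\frac{\delta a_\alpha}{2\mu_j}.$$

Combining these estimates with (22) and $\Phi_\alpha(x^0)\ge-\frac12\zeta r_j$, we find

$$r_j(t_\alpha+\zeta)\ge\frac{(1-2\delta)a_\alpha}{2\mu_j}\ge0.$$

*Step 4 (conclusion).* Since $\partial_\alpha P(t)=r_ja_\alpha$ and $2\mu_jr_j^2=(1-4\delta)e_j$, every live node satisfies

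$$\partial_\alpha P(t)\le\frac{1-4\delta}{1-2\delta}\,e_j(t_\alpha+\zeta)\le(1-2\zeta)e_j(t_\alpha+\zeta).$$

By Proposition 3.2, this forces $t_o>4$. □

## 6 Search paths

We next show that a query reveals the phases of at most one new node. The argument adapts that of Carmon et al. [3] to oscillating coordinates and to search paths.

**6.1 Proposition.** *Apply a randomized method to $\tilde f$, with search paths of length at most $S$ and with a seed and input independent of the phases. Except with probability at most*

$$3N^2(1+4S/\zeta)e^{-\Lambda^2/8},\tag{23}$$

*all points $x$ of its first $N$ search paths satisfy $\Phi_o(x)<\zeta r_J$.*

*Proof.* Fix the seed. A method that stops early is regarded as repeating its last query. Let $\tilde f_k$ arise from (16) by replacing $\Phi_{\alpha_i}$ with $0$ for all $i>k$.

Consider the auxiliary run in which the $k$th query is answered with $\tilde f_k$. Its $k$th path depends only on the phases of $\alpha_1,\dots,\alpha_{k-1}$. On this path, mark the points whose arc length from the start is a multiple of $\zeta/4$. There are at most $1+4S/\zeta$ of them. By Proposition 4.1, except with probability (23), the marked points of the $k$th path are typical for $\alpha_i$ whenever $1\le k\le i\le N$.

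Assume this. The oscillating coordinates are $1$-Lipschitz and $r_j\ge1$. Hence $\Phi_\alpha\le\frac34\zeta r_j$ on the whole $k$th path for $\alpha=\alpha_k,\dots,\alpha_N$. By Proposition 3.1, $\tilde f=\tilde f_k$ in a neighborhood of this path.

By induction on $k$, the auxiliary run and the true run have the same first $N$ queries. The claim follows since $\alpha_N=o$. □

## 7 Complexity – unconstrained case

**7.1 Theorem.** *Consider one of the following two situations.*

*(a) The number $\sigma\in\,]0,1[$ is fixed, $C$ is a sufficiently large constant depending only on $\sigma$, $B$ is an integer, and*

$$K\ge C,\qquad2\le B\le1+\ln K,\qquad n\ge CB^4\ln^3K,\qquad N_0:=K^{1-C/\ln B}.$$

*(b) $C$ is a sufficiently large absolute constant, and*

$$K\ge C,\qquad\sigma=1/\ln K,\qquad n\ge C\ln^5K,\qquad N_0:=K/C.$$

*Then there is a random $C^\infty$ function $f\in\mathcal F(L,\Delta)$ such that the following holds for every fixed perturbation $p$ of size at most $\sigma$.*

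*(i) The function $F=f+p$ always lies in $\mathcal F(2L,C\Delta)$.*

*(ii) For every randomized method, with probability at least $1-1/K$, all points of the first $\lfloor N_0\rfloor$ search paths have distance at least $D/C$ from all $\varepsilon$-stationary points of $F$.*

With $B=\lceil\ln K\rceil$, case (a) gives $N_0=K^{1-O(1/\ln\ln K)}$ in dimension $O(\ln^7K)$. By (i) and Proposition 2.1, steepest descent solves the same problems in $O(K)$ steps.

*Proof.* In each case we choose parameters satisfying (4), (13) and (18), together with a number $\tilde L\ge1$ such that, for every $J$,

$$\|\nabla^2\tilde f\|\le\tilde L,\qquad\sigma\tilde L\le\kappa.\tag{24}$$

We then take the largest $J$ with

$$5\overline R\tilde Lr_J^2\le\varepsilon_0^2K.\tag{25}$$

In both cases $J\ge1$ for large $K$. The constants below may depend on $\sigma$ in case (a), and are absolute in case (b).

*Parameters in case (a).* Choose $\delta\le\frac18$ so small that

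$$\tilde L:=1+(17+C_1)\delta,\qquad\kappa:=\frac1{1+3\delta}$$

satisfy $\sigma\tilde L\le\kappa$. Put

$$\mu_j:=1,\quad\tau:=\delta^2,\quad\Gamma:=\frac{10\overline R}\tau,\quad r_j^2:=(\Gamma B)^j,\quad\zeta:=\frac\tau{16\Gamma B},\quad\varepsilon_0:=\frac{\delta\zeta}4.$$

Then (13) and (18) hold, and $b_{j+1}\le16\zeta r_{j+1}^2=\tau r_j^2$. Moreover $E_0\le64\zeta\le\tau/2$, and $E_j\le\tau r_j^2$ implies

$$E_{j+1}\le\Big(\frac{5\overline R}\Gamma+64\zeta\Big)r_{j+1}^2\le\tau r_{j+1}^2.$$

This proves (4). Since $M=I$ and $\overline\eta\le2+16\delta$, (17) gives (24).

The maximality of $J$ gives $(\Gamma B)^J\ge cK/B^3$ for some constant $c>0$. Since $B^J\le K$, we have $\Gamma^J\le K^{\ln\Gamma/\ln B}$. Using $B\le1+\ln K$, we conclude that for large $C$,

$$N\ge B^J\ge cB^{-3}K^{1-\ln\Gamma/\ln B}\ge N_0.$$

*Parameters in case (b).* Put

$$B:=2,\quad\delta:=\tfrac18,\quad\zeta:=\tfrac1{32},\quad\tau:=1,\quad\tilde L:=5+C_1,\quad\kappa:=\frac{\tilde L}{\ln K}.$$

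Then $\overline R=200$ and $\eta_j=4\mu_j$. Define

$$\mu_j:=2\kappa+\frac{2^{-j/2}}{2000},\qquad r_0:=1,\qquad r_{j+1}^2:=2(1+201\eta_j)r_j^2,\qquad\varepsilon_0:=\frac{\delta\zeta}{8000}.$$

For large $K$ we have $201\eta_j\le1$, so that $2r_j^2\le r_{j+1}^2\le4r_j^2$. Conditions (13) and (18) follow. Since $\eta_j$ decreases, $4b_{j+1}\le2\eta_jr_j^2$. Moreover $E_0\le1$, and $E_j\le r_j^2$ implies

$$E_{j+1}\le2(1+200\eta_j)r_j^2+2\eta_jr_j^2=r_{j+1}^2.$$

This proves (4), and (17) gives (24).

Since $2^J\le K$, the product $\kappa J$ is bounded. Hence

$$r_J^2\le2^J\exp\Big(201\sum_{j<J}\eta_j\Big)=O(2^J).$$

The maximality of $J$ gives $K=O(r_J^2)$. Therefore $N\ge2^J\ge N_0$ for large $C$.

*Scaling.* In both cases, put

$$\ell:=\frac D{r_J}\sqrt{\frac{\tilde L}{5\overline R}},\qquad f(x):=\frac{L\ell^2}{\tilde L}\tilde f(x/\ell),\qquad\tilde p(x):=\frac{\tilde L}{L\ell^2}p(\ell x).$$

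By Proposition 4.2 and (24), $f\in\mathcal F(L,\Delta)$ and $\nabla\tilde p$ is $\kappa$-Lipschitz.

We may write

$$F=q-\psi,\qquad\psi(x):=\frac{L\ell^2}{\tilde L}h(\Phi(x/\ell))\in[0,\Delta].\tag{26}$$

Here $q$ is the sum of $p$ and the scaled quadratic term, so $\nabla q(0)=\nabla p(0)$. By (13) and (24), $q$ is strongly convex with modulus at least $3\delta\sigma L$. Therefore

$$F(0)-\inf F\le\Delta+\frac{\|\nabla p(0)\|^2}{6\delta\sigma L}\le\Big(1+\frac1{6\delta}\Big)\Delta,$$

which proves (i).

If $x$ is $\varepsilon$-stationary for $F$, then by (25),

$$\|\nabla(\tilde f+\tilde p)(x/\ell)\|\le\frac{\tilde L\varepsilon}{L\ell}=r_J\sqrt{5\overline R\tilde L/K}\le\varepsilon_0.$$

In normalized units the search paths have length at most $K^{\ln K}D/\ell\le S:=K^{1+\ln K}$.

*Probability and dimension.* By (4), (18) and (25), each of $m$, $N$, $r_J/\varepsilon_0$ and $1/\zeta$ is at most $K$. We choose

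$$\Lambda^2:=C_2(m+\ln K)\ln K$$

with a sufficiently large absolute constant $C_2$. Then the sum of (19) and (23) is at most $1/K$.

Outside the two exceptional events, $\Phi_o(x/\ell)>4r_J$ at all $\varepsilon$-stationary points, whereas $\Phi_o(x/\ell)<r_J$ on the first $N$ search paths. Since $\Phi_o$ is $1$-Lipschitz, the two sets have distance at least

$$3r_J\ell=3D\sqrt{\tilde L/(5\overline R)}\ge D/C.$$

It remains to check that $n\ge md$. In case (a), we have $m=O(B\ln K)$, $\Lambda^2=O(B\ln^2K)$ and $1/\zeta=O(B)$. So (14) gives $md=O(B^4\ln^3K)$. In case (b), we have $m=O(\ln K)$, $\Lambda^2=O(\ln^2K)$ and $1/\kappa=O(\ln K)$. So $md=O(\ln^5K)$. □

The proof of (ii) does not use the bound on $\nabla p(0)$. In particular, the lower bound $K/C$ of case (b) holds for every linear perturbation, however large.

In smoothed analysis, $f$ is fixed first and $p$ is drawn afterwards. The theorem gives this form of the result for any distribution of $p$.

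**7.2 Corollary.** *In either situation of Theorem 7.1, let $p$ be a random perturbation that has size at most $\sigma$ with probability at least $1-\pi$. For every method there is a fixed $C^\infty$ function $f\in\mathcal F(L,\Delta)$ such that, with probability at least $1-\pi-1/K$, we have $f+p\in\mathcal F(2L,C\Delta)$ and the first $\lfloor N_0\rfloor$ queries contain no $\varepsilon$-stationary point of $f+p$.*

*Proof.* Draw $f$ as in Theorem 7.1, independently of $p$ and of the seed. The stated event has joint probability at least $1-\pi-1/K$. By Fubini's theorem, some value of $f$ attains this probability. □

Thus, for perturbations of size at most $\sigma<1$, no method has a smoothed complexity bound of the form $\mathrm{poly}(n)\,K^{1-c}$ on $\mathcal F(L,\Delta)$ with a constant $c>0$. In particular, the logarithmic bounds of [5] cannot be extended to this whole class.

There is also a consequence that does not involve an accuracy parameter.

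**7.3 Corollary.** *For every $\sigma\in\,]0,1[$ there is a constant $c>0$ such that for all large $n$ there is a random $C^\infty$ function $f\in\mathcal F(L,\Delta)$ with the following property. For every fixed perturbation $p$ of size at most $\sigma$, every method needs, with probability at least $\frac12$, more than $\exp(cn^{1/3})$ queries to come within distance $cD$ of a stationary point of $f+p$.*

*Proof.* In case (a), fix $B$ with $C/\ln B\le\frac12$, and choose $\varepsilon$ such that $n=CB^4\ln^3K$. □

## 8 Complexity – bound constrained case

For a box $\mathbf x=[\underline x,\overline x]$ with nonempty interior and $g=\nabla F(x)$, the **reduced gradient** used in [12] has the components

$$g_{\rm red}(x)_i:=\begin{cases}\min(0,g_i)&\text{if }x_i=\underline x_i,\\ \max(0,g_i)&\text{if }x_i=\overline x_i,\\ g_i&\text{otherwise.}\end{cases}$$

**8.1 Theorem.** *Suppose that the box $\mathbf x$ contains the ball of radius $CD/\sigma$ around $0$. Then Theorem 7.1 and Corollary 7.2 remain valid if the $\varepsilon$-stationary points are taken to be the points $x\in\mathbf x$ with $\|g_{\rm red}(x)\|\le\varepsilon$. Infeasible queries may be allowed.*

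*Proof.* Since $\|M\|\le1\le\tilde L$, the function $\psi$ in (26) has a $2L$-Lipschitz gradient. Its values lie in $[0,\Delta]$, so $\|\nabla\psi\|\le2\sqrt{L\Delta}$.

Since $\underline x_i<0<\overline x_i$, we have $x_ig_{\rm red}(x)_i\ge x_ig_i$ for all $i$ and all $x\in\mathbf x$. The strong convexity of $q$ now gives

$$x^Tg_{\rm red}(x)\ge x^T\nabla F(x)\ge3\delta\sigma L\|x\|^2-3\sqrt{L\Delta}\,\|x\|.$$

For $\|x\|\ge2D/(\delta\sigma)$, this implies $\|g_{\rm red}(x)\|\ge3\sqrt{L\Delta}>\varepsilon$. We may assume $C\ge2/\delta$. Then all remaining points are interior to $\mathbf x$, and there $g_{\rm red}=\nabla F$. □

Since the dimension can be taken polylogarithmic in $K$, a stopping test in the maximum norm changes the lower bounds only by polylogarithmic factors.

In fixed dimension, random perturbations do help. The following volume argument is of a standard type, and we include it to delimit the lower bounds.

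**8.2 Proposition.** *Let $\mathbf x$ be a cube with side length $\rho$, and let $\nabla f$ be $L$-Lipschitz. Let $p(x)=c^Tx$, where the $c_i$ are independent with densities at most $1/s$. For $\varepsilon\le L\rho$, a point $x\in\mathbf x$ with $\|g_{\rm red}(x)\|\le\varepsilon$ can be found with an expected number of gradient evaluations at most*

$$\Big(3+\frac{2\sqrt nL\rho}s\Big)^n\Big(2+\log_2\frac{\sqrt nL\rho}\varepsilon\Big).$$

*Proof.* Treat each face of the cube separately. Let $I$ be its set of free indices and $k:=|I|$. Subdivide the face repeatedly into $2^k$ equal cubes, until the side length is at most $\varepsilon/(\sqrt nL)$. Evaluate the gradient at the center $y$ of each cube generated. Retain a cube of side length $l$ only if $|\nabla F(y)_i|\le\frac12\sqrt nLl$ for all $i\in I$.

A given cube passes this test with probability at most $(\sqrt nLl/s)^k$. So the expected number retained on each level is at most $(\sqrt nL\rho/s)^k$, and each retained cube causes $2^k$ evaluations. There are $\binom nk2^{n-k}$ faces of dimension $k$. Summing over faces and levels gives the stated bound.

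A global minimizer $\widehat x$ lies in the relative interior of some face, and the cubes of that face that contain it are always retained. The center $y$ of the last such cube has the same active bounds as $\widehat x$. Therefore $\|g_{\rm red}(y)\|\le\|\nabla F(y)-\nabla F(\widehat x)\|\le\varepsilon$. □

For fixed $\sigma$, take $\rho=O(D/\sigma)$ and let $c$ be uniform in a centered cube with side length $s=\sigma\sqrt{L\Delta/n}$. Then $p$ has size at most $\sigma$, and the bound becomes $e^{O(n\ln n)}\ln K$. On such boxes, a lower bound that is a fixed power of $K$ therefore requires $n=\Omega(\ln K/\ln\ln K)$. The dimension in Theorem 8.1 is within a polynomial of this.

Our hard functions are infinitely differentiable, but their third derivatives grow as $\varepsilon\to0$. The results therefore make no claim about classes with a fixed Lipschitz constant for the Hessian. We also leave open the borderline case $\sigma=1$, and whether the factor $K^{o(1)}$ can be removed for constant $\sigma$ in polylogarithmic dimension.
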